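# When Is Continuous Spectral Clustering the Limit of Spectral Clustering? Universal Kernels and the Square-Root Trough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering on a large sample from a density $\rho$ is often studied through its continuous form, the operator $-\rho^{-2}\operatorname{div}(\rho^2\nabla)$. The two are known to agree when $\rho$ is bounded below on a bounded domain, and there the shape of the graph's kernel does not matter. We ask whether one kernel can make them agree for all densities at once, whatever their tails and zeros.

We call $\rho$ regular if it is Hölder continuous and $\nabla\rho^\theta\in L^2$ for some $\theta<1$. In dimension $d\ge2$, we prove that a kernel of finite variance is consistent for every regular density if and only if it decays like $s^{-(d+2)+o(1)}$. No tuning of the bandwidth rescues any other kernel. The Student kernel $(1+s^2)^{-(d+2)/2}$ is consistent for every regular density, even with polylogarithmic average degree.

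The regularity exponent is sharp. If any $\theta>1$ is allowed, all of these kernels fail, on densities built from the square-root trough of Chu, Miller and Walkington.

## 1 Introduction

Shi–Malik spectral clustering [SM00] joins data points by edges of weight $\eta(|X_i-X_j|/\epsilon)$, and cuts the graph along an eigenvector of its normalized Laplacian. García Trillos and Slepčev [GS18] identified the limit of this procedure for densities that are bounded above and below on a bounded domain. It is the unweighted spectral problem for $\rho^2$. The kernel $\eta$ enters only through a constant factor.

Chu, Miller and Walkington [CMW23] use this limit to predict when the algorithm works. They state a Cheeger–Buser theory for all densities, including those with tails and zeros. Their positive example is a mixture of Laplace distributions. Their negative example is the *square-root trough*, which behaves like $\sqrt{|x_1|}$ down to a tiny floor. They ask whether bounded support can be dropped from the convergence theory. For compactly supported kernels it cannot, because exponential tails disconnect the graph [dK21]. A continuous theory for all densities therefore raises a different question.

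> *Is there a kernel for which continuous spectral clustering is the true limit for every density?*

**Our Contribution:** We show that there is, for all densities slightly smoother than the square-root trough. We also find every kernel of finite variance with this property: they are exactly the kernels with tail $s^{-(d+2)+o(1)}$. We assume nothing about the support of the density, its rate of decay, or the shape of its zero set. The kernel and the bandwidth do not depend on the density.

Every lighter kernel, including the Gaussian, fails however slowly the bandwidth shrinks. The cause is not sampling noise. We build a trough crossed by a tree of thin bridges, which conduct well in the continuum but are nearly invisible to the graph. The same construction shows that our regularity exponent is sharp.

### 1.1 Road Map

The rest of Section 1 gives definitions, theorems and past work. Section 2 proves a simple inequality that explains the exponent $d+2$. Section 3 outlines the main proof, and Section 4 lists open questions.

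Appendix A contains the counterexamples. Appendix B passes from eigenvectors to sweep cuts. Appendix C bounds the graph eigenvalues from above. Appendix D proves the matching lower bound and the convergence of eigenvectors.

### 1.2 Definitions

Throughout, $d\ge2$, the points $X_1,\dots,X_n$ are independent with a bounded continuous density $\rho$ on $\mathbb R^d$, and $\rho_i=\rho(X_i)$. Inequalities involving the sample hold with probability tending to $1$. The constants $c,C>0$ do not depend on $n$.

**Definition 1.1.** A **kernel** is a non-increasing function $\eta:[0,\infty)\to[0,1]$, continuous at $0$, with $\eta(0)=1$ and $Z=\int\eta(|h|)\,dh<\infty$. It has **finite variance** if $\int|h|^2\eta(|h|)\,dh<\infty$. The **Student kernel** is $(1+s^2)^{-(d+2)/2}$.

A bandwidth sequence $\epsilon=\epsilon_n\to0$ is **admissible** if $\inf_n\epsilon_{n+1}/\epsilon_n>0$ and $\epsilon_n\ge n^{-a}$ for some $a<1/d$ and all large $n$.

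We set
$$K(h)=\frac{\eta(|h|/\epsilon)}{Z\epsilon^d},\qquad K_{ij}=K(X_i-X_j),\qquad \sigma=\frac1{2d}\int_{|h|\le1}|h|^2K(h)\,dh,$$
and write $K(t)$ for the value of $K$ at radius $t$. Finite variance gives $\sigma\sim c\epsilon^2$, and the Student kernel gives $\sigma\sim c\epsilon^2\log(1/\epsilon)$. In both cases
$$\int_{|h|>t}K=o(\sigma)\quad\text{for every fixed }t>0.\tag{1.1}$$

**Definition 1.2.** For $u\in\mathbb R^n$, let
$$E_n(u)=\frac1{2\sigma n^2}\sum_{i,j}K_{ij}(u_i-u_j)^2,\qquad M_n(u)=\frac1{n^2}\sum_{i,j}K_{ij}u_i^2,\qquad N_n(u)=\frac1n\sum_i\rho_iu_i^2.$$
The **graph eigenvalues** $\lambda_{1,n}\le\lambda_{2,n}\le\cdots$ are the eigenvalues of $E_n$ relative to $M_n$. We denote $M_n$-orthonormal eigenvectors by $u^1,u^2,\dots$.

These are the Shi–Malik eigenvectors, and $\sigma\lambda_{k,n}$ is the $k$-th eigenvalue of the normalized Laplacian. We apply these forms to functions by restricting them to the sample.

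**Definition 1.3.** Let $E(f)=\int\rho^2|\nabla f|^2$ and $M(f)=\int\rho^2f^2$. The **continuous eigenvalues** are
$$\lambda_k=\inf_{\mathcal V}\ \max_{0\ne f\in\mathcal V}\frac{E(f)}{M(f)},$$
where $\mathcal V$ ranges over $k$-dimensional spaces of compactly supported Lipschitz functions on which $M$ is positive definite. Put $\lambda_\infty=\sup_k\lambda_k$.

In the notation of [CMW23], $\lambda_2=\lambda_2^{\rho^2,\rho^2}$. The form $E$ is closable in $L^2(\rho^2)$ because $\rho$ is continuous. Each $\lambda_k<\lambda_\infty$ is an eigenvalue of finite multiplicity of the resulting operator.

**Definition 1.4.** Spectral clustering is **consistent** for $\rho$ if, for every $k$, the following hold in probability.

1. $\lambda_{k,n}\to\lambda_k$.
2. If $\lambda_k<\lambda_\infty$, then $\inf_fN_n(u^k-f)\to0$, where $f$ ranges over eigenfunctions with eigenvalue $\lambda_k$ and $M(f)=1$.

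**Definition 1.5.** A density is **regular** if it is uniformly Hölder continuous on $\mathbb R^d$, with some exponent $\alpha\in(0,1]$, and $\nabla(\rho^\theta)\in L^2(\mathbb R^d)$ for some $\theta\in(0,1)$.

Taking $\theta=1/2$ shows that every Hölder density with finite Fisher information is regular. This covers all location mixtures of Gaussian or Laplace distributions. Compactly supported $C^{1,\alpha}$ densities are also regular, since $\rho^{1/(1+\alpha)}$ is then Lipschitz. A trough $|x_1|^\beta$ is locally regular exactly when $\beta>1/2$, so the square-root trough is the borderline case.

### 1.3 Main Theorems: Universal Kernels

**Theorem 1.6 (Universal Kernels).** *For a kernel $\eta$ of finite variance, the following are equivalent.*

1. *For some admissible bandwidth sequence, spectral clustering is consistent for every regular density.*
2. *For every admissible bandwidth sequence, spectral clustering is consistent for every regular density.*
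3. $\displaystyle\lim_{s\to\infty}\frac{\log\eta(s)}{\log s}=-(d+2)$.

One such kernel is $(1+s^2)^{-(d+2)/2}\log^{-2}(e+s)$. The Student kernel narrowly fails to have finite variance, but our proof covers it too, with smaller bandwidths.

**Theorem 1.7 (Student Kernel).** *Suppose $\epsilon\to0$ and $n\epsilon^d/(\log n)^{d+4}\to\infty$. With the Student kernel, spectral clustering is consistent for every regular density.*

**Theorem 1.8 (Sharpness of Regularity).** *Let $\eta$ have finite variance or be the Student kernel, and let the bandwidths be admissible. There is a Hölder continuous, locally Lipschitz density with $\nabla\rho^\theta\in L^2$ for every $\theta>1$, such that $\lambda_2>0$ but $\lambda_{2,n}\to0$ in probability along a subsequence.*

**Corollary 1.9.** *Fix admissible bandwidths and $p>d$. The kernel $(1+s^2)^{-p/2}$ is consistent for every regular density if and only if $p=d+2$.*

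*Proof.* Theorems 1.6 and 1.7 cover $p\ge d+2$. If $p<d+2$, then $K(t)\asymp\epsilon^{p-d}\asymp\sigma$ for each fixed $t>0$. Let $\rho$ consist of two smooth bumps with disjoint compact supports, so that $\lambda_2=0$. The degrees $\frac1n\sum_jK_{ij}$ are bounded, by Bernstein's inequality. If $\bar u$ is the mean of $u$, then
$$E_n(u)\ge\frac cn\sum_i(u_i-\bar u)^2\ge cM_n(u-\bar u).$$
Hence $\lambda_{2,n}\ge c$. ∎

#### 1.3.1 A Theorem for Sweep Cuts

Let $\sigma'=\int K(h)(h_1)_+\,dh$. The isoperimetry of a set of vertices, and of a set in $\mathbb R^d$, are
$$\Phi_n(S)=\frac{n^{-2}\sum_{i\in S,\,j\notin S}K_{ij}}{\sigma'\min(M_n(1_S),M_n(1_{S^c}))},\qquad \Phi(S)=\frac{\operatorname{Per}(S)}{\min(M(1_S),M(1_{S^c}))},$$
where $\operatorname{Per}(S)=\int_{\{\rho>0\}}\rho^2\,|D1_S|$.

**Theorem 1.10 (Sweep Cuts).** *Let $\eta$ have finite variance and satisfy condition 3 of Theorem 1.6, and let the bandwidths be admissible. Let $\rho$ be regular with $0<\lambda_2<\lambda_3$. Suppose the level sets of its normalized second eigenfunction $f$ have probability zero. Put $S_t=\{f\ge t\}$, and choose the sign of $u=u^2$ so that $N_n(u-f)\to0$.*

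*Let $I$ be a compact interval of positive length on which $0<\int_{S_t}\rho<1$, and let*
$$I^*=\{t\in I:\ \Phi(S_t)\le\operatorname*{ess\,inf}_{s\in I}\Phi(S_s)\}.$$
*If $t_n$ minimizes $\Phi_n(\{u\ge t\})$ over $t\in I$, then*
$$\inf_{t\in I^*}\ \frac1n\#\{i:\ 1_{\{u_i\ge t_n\}}\ne1_{S_t}(X_i)\}\to0\quad\text{in probability}.$$

So, once extreme thresholds are excluded, the algorithm converges to a level set that is at least as good as almost every other cut in the sweep. The level-set hypothesis holds for finite Gaussian and Laplace mixtures, since $f$ is then nonconstant and analytic off a finite set.

### 1.4 Past Work and Contributions

#### 1.4.1 Convergence of Spectral Clustering

**For densities bounded below:** Consistency at a fixed bandwidth is due to von Luxburg, Belkin and Bousquet [LBB08]. For vanishing bandwidth, [GS18] treats every kernel of finite variance. Rates and expansions on manifolds appear in [BIK14, GGHS20, CW21, BP26].

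**For other densities:** De Kergorlay [dK21] shows that geometric graphs on unbounded domains are typically disconnected unless the density decays superexponentially. Ding and Hu [DH25] prove eigenvalue convergence for samples from one Gaussian, after discarding a random number of small eigenvalues. Chu, Miller, Walkington and Wang [CMWW20] conjecture convergence of a reweighted algorithm for Lipschitz densities. We know of no published convergence theorem for the Shi–Malik spectrum that allows general tails and zero sets, and of no classification of the kernels that give one.

#### 1.4.2 Ideas We Borrow

Adding weak edges to suppress dangling sets is the principle behind regularized spectral clustering of networks [ACBL13, ZR18]. A heavy-tailed kernel has such edges built in. Our smoothing operator is that of Burago, Ivanov and Kurylev [BIK14], and our cells are a simple form of the transport maps in [GS18].

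Cutoffs that are functions of the density come from the theory of Markov uniqueness [RZ94]. Our counterexample is in the tradition of "rooms and passages" domains and of Zhikov's examples for weighted Sobolev spaces [Zhi98].

## 2 A simple bound on low-density regions

In this section $\rho$ is regular. We assume either the hypotheses of Theorem 1.7, or condition 3 of Theorem 1.6 with admissible bandwidths. We first explain why no tail assumption on $\rho$ is needed.

**Lemma 2.1.** *If some $\lambda_k$ is positive, then $\rho(x)\le Ce^{-c|x|}$.*

*Proof.* There is an $R_0$ such that $E(f)\ge\frac12\lambda_kM(f)$ for all compactly supported Lipschitz $f$ vanishing on $B(0,R_0)$. Otherwise, $k$ violating functions with disjoint supports would contradict the definition of $\lambda_k$. The inequality extends to bounded Lipschitz $f$, since $\rho\in L^2$.

Let $m(R)=\int_{|x|>R}\rho^2$ and $b=2/\sqrt{\lambda_k}$. For $R\ge R_0$, the function $f=\min(1,(|x|-R)_+/b)$ gives $m(R+b)\le m(R)/2$. Hölder continuity gives $\rho(x)^{2+d/\alpha}\le Cm(|x|-1)$, which finishes the proof. ∎

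Let $q=d+2$ for the Student kernel, and $q=d+3$ otherwise. Define
$$\kappa=\min\Big\{\frac1{\log(1/\epsilon)},\ \inf_{t\ge1}\frac{t^qK(t)}\sigma\Big\},\qquad w(x)=\frac{\kappa}{(1+|x|)^{q}},\qquad \|u\|_n^2=E_n(u)+N_n(u).$$
For the Student kernel, $\kappa\asymp1/\log(1/\epsilon)$. Under condition 3, we have $t^qK(t)/\sigma\ge c_\delta\epsilon^\delta$ for all $t\ge1$ and every $\delta\in(0,1)$. So in both cases
$$\kappa\to0\qquad\text{and}\qquad\kappa=\epsilon^{o(1)}.\tag{2.1}$$

**Lemma 2.2 (Long Edges).** *For all $u\in\mathbb R^n$,*
$$\frac1n\sum_iw(X_i)u_i^2\le C\|u\|_n^2.$$
*If $\rho\le Ce^{-c|x|}$, then $\rho\le C\kappa w$ on $\{\rho\le3\kappa^4\}$, and hence*
$$\frac1n\sum_{i:\ \rho_i\le3\kappa^4}\rho_iu_i^2\le C\kappa\|u\|_n^2.\tag{2.2}$$

*Proof.* Place the origin so that $\rho\ge c$ on a ball $B_0\subset B(0,1)$. This ball contains at least $cn$ samples. Let $\bar u$ be the mean of $u$ over them. Keeping only the edges that end in $B_0$, Jensen's inequality gives
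$$E_n(u)\ge\frac cn\sum_i\frac{K(1+|X_i|)}\sigma(u_i-\bar u)^2\ge\frac cn\sum_iw(X_i)(u_i-\bar u)^2.$$
Since $w\le1$ and $\bar u^2\le CN_n(u)$, the first claim follows. Where $\rho\le3\kappa^4$, we have $\rho\le\sqrt3\,\kappa^2\sqrt\rho\le C\kappa w$. ∎

This explains the exponent $d+2$. By (1.1), long edges are weak enough to vanish in the limit. By (2.1) and (2.2), they still keep eigenvectors out of the region where $\rho$ is below a threshold of size $\epsilon^{o(1)}$. Above that threshold, a Hölder density is nearly constant at the scale of the bandwidth.

## 3 Technique for general regular densities

The main task is to turn graph eigenvectors into functions on $\mathbb R^d$ without gaining energy or losing mass. Where $\rho\ge\tau$, for $\tau$ any fixed power of $\kappa$, smoothing does this with the sharp constant. We then have to cut the function off near $\{\rho=\tau\}$. The cutoff can be expensive, since an eigenvector may be very large there.

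We handle this with two density levels. By (2.2), almost all of the mass lies where $\rho\ge\kappa^4$. On that set, the Sobolev inequality shows that truncating at a height $T=\kappa^{-O(1)}$ loses almost no mass. We then cut off the truncated function at a much lower level $\tau$, at a cost of $O(T^2\tau^{2-2\theta})$. Since $\theta<1$, a fixed power of $\kappa$ makes this cost vanish.

Truncation is not linear, so it does not fit the usual min–max argument. We therefore truncate the first $k$ eigenvectors together, as one map into $\mathbb R^k$, and compare sums of eigenvalues.

## 4 Conclusion and Open Questions

When the density is bounded below, every kernel of finite variance gives the same limit. Without that bound, only one tail exponent always gives it.

**The endpoint.** We do not settle $\theta=1$. Is the Student kernel consistent for every Lipschitz density?

**Rates.** For two separated bumps, the proof of Corollary 1.9 gives $\lambda_{2,n}\ge c\kappa$, while $\lambda_2=0$. So universal kernels can converge more slowly than any power of $\epsilon$. Can a data-dependent tail be universal and also fast on easy densities?

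**Unrestricted sweeps.** Theorem 1.10 excludes extreme thresholds, and it does not cover the Student kernel. When can these restrictions be removed?

# Appendix

## A Densities where the Graph and the Continuum Disagree

We prove Theorem 1.8 and the implication $1\Rightarrow3$ of Theorem 1.6. The implication $2\Rightarrow1$ is trivial.

### A.1 The Bridged Trough

Let $Q=(0,8)\times(-4,4)^{d-1}$, which we call the *room*. Let $B$ be a ball centered at the origin such that $\frac12B$ contains the closed $1$-neighborhood of $Q$. Fix an integer $J\ge2$.

For $1\le j\le J$, let $V_j^\pm$ be the set of points $(\pm2^{-j},z)$, where $z$ is the center of a dyadic subcube of $[0,1]^{d-1}$ of side $2^{-j}$. For $j<J$, the *edges of generation $j$* are the segments joining each point of $V_j^\pm$ to its $2^{d-1}$ dyadic children in $V_{j+1}^\pm$. The edges of generation $J$ join each point of $V_J^+$ to its mirror image.

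Let $\Gamma_j$ be the union of the edges of generation $j$, and set
$$r_j=2^{-j-3}j^{-4/(d-1)},\qquad h_j=2^{-j/2}j^3,\qquad b_j=h_j\min\big(1,(2-\operatorname{dist}(\cdot,\Gamma_j)/r_j)_+\big),$$
$$g=g_J=\min(1,\operatorname{dist}(\cdot,\partial Q))+\sum_{j\le J}b_j.$$
Near the tree, the local averages of $g$ are slightly below those of the square-root trough, while the local averages of $g^2$ are slightly above.

The support of $b_j$ lies in the slab $|x_1|\le2^{1-j}$. If $j<J$, it also lies in $|x_1|\ge2^{-j-2}$. So these supports have bounded overlap, and $|x_1|\le g\le Ch_j$ on the support of $b_j$. Each $g_J$ is Lipschitz and equals $1$ outside $\frac12B$. Since $\sum_jh_jr_j^{-1/3}<\infty$, the functions $g_J$ are uniformly bounded and uniformly $\frac13$-Hölder.

**Lemma A.1.** *The following bounds hold uniformly in $J$.*

**(a)** *If $\theta>1$, then $\int|\nabla g^\theta|^2\le C_\theta$. If $\frac12<\theta<1$, then $\int|\nabla g^\theta|^2\le C_\theta J^{15}2^{(2-2\theta)J}$.*

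**(b)** *For Lipschitz $f$, we have $\inf_{a\in\mathbb R}\int_B|f-a|^2\le C\int_Bg^2|\nabla f|^2$.*

**(c)** *Under (1.1),*
$$\iint_{x\in Q,\ y\notin Q,\ |x-y|\le1}K(x-y)g(x)g(y)\,dx\,dy\le o(\sigma)+C2^{-J}.$$

*Proof of (a).* We have $|\nabla g|^2\le C(1_B+\sum_j|\nabla b_j|^2)$ and $|\nabla b_j|^2\le C2^jj^{14}$. The term $1_B$ contributes $O(1)$ to $\int g^{2\theta-2}|\nabla g|^2$, because $\theta>\frac12$. Integrating over the slab, the $j$-th term contributes at most $Cj^{14}h_j^{2\theta-2}$ if $\theta>1$. It contributes at most $Cj^{14}2^{(2-2\theta)j}$ if $\theta<1$. Now sum over $j$.

*Proof of (b).* Let $\mathcal E=\int_Bg^2|\nabla f|^2$. On a bounded Lipschitz domain $D$, Boas and Straube [BS88] prove
$$\inf_a\int_D|f-a|^2\le C_D\int_D\operatorname{dist}(x,\partial D)^2|\nabla f|^2.$$
This gives constants $a_\pm$ with
$$\int_Q|f-a_+|^2+\int_{B\setminus\overline Q}|f-a_-|^2\le C\mathcal E.$$
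It remains to show that $|a_+-a_-|^2\le C\mathcal E$.

Let $m_j^\pm$ be the average, over $v\in V_j^\pm$, of the mean of $f$ on $B(v,r_j)$. Then $|m_1^\pm-a_\pm|^2\le C\mathcal E$. Let $\Omega_j$ be the $r_j$-neighborhood of $\Gamma_j$. It has volume at most $C2^{-j}j^{-4}$, and $g\ge h_j$ on it.

Slide a ball along an edge of generation $j<J$, shrinking its radius linearly from $r_j$ to $r_{j+1}\asymp r_j$. The mean of $f$ on the ball changes by at most $Cr_j^{1-d}$ times the integral of $|\nabla f|$ over the $r_j$-neighborhood of the edge. There are $\asymp2^{j(d-1)}$ edges, and their neighborhoods have bounded overlap. Averaging over the edges and applying Cauchy–Schwarz gives
$$|m_j^\pm-m_{j+1}^\pm|\le Cj^4\int_{\Omega_j}|\nabla f|\le\frac Cj\Big(\int_{\Omega_j}g^2|\nabla f|^2\Big)^{1/2}.$$
The same bound with $j=J$ holds for $|m_J^+-m_J^-|$. The sets $\Omega_j$ have bounded overlap and $\sum j^{-2}<\infty$. Hence these differences sum to at most $C\sqrt{\mathcal E}$.

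*Proof of (c).* Let $z\in\partial Q$ and $2^{-J}\le s\le1$. Only generations with $2^{-j}\le8s$ contribute to $g$ on $B(z,2s)$, and each does so through at most $C(2^js)^{d-1}$ edges. Therefore
$$\int_{B(z,2s)}g\le Cs^{d+1}+Cs^{d-1}\sum_{j\ge1:\ 2^{-j}\le8s}\frac{2^{-3j/2}}j\le\frac{Cs^{d+1/2}}{\log(e/s)}.$$
Cover $\partial Q$ by $Cs^{1-d}$ balls $B(z,s)$. If $x\in Q$, $y\notin Q$ and $|x-y|\le s$, then both points lie in one of the doubled balls. So the integral of $g(x)g(y)$ over such pairs is at most $Cs^{d+2}\log^{-2}(e/s)$.

Since $K$ is non-increasing, the pairs with $|x-y|>2^{-J}$ contribute at most
$$C\sum_{s\le1\text{ dyadic}}\frac{K(s/2)\,s^{d+2}}{\log^2(e/s)}\le C\int_{|h|\le1}\frac{|h|^2K(h)}{\log^2(e/|h|)}\,dh.$$
This is $o(\sigma)$ by (1.1). In the remaining pairs, $x$ is within $2^{-J}$ of $\partial Q$, so they contribute at most $C2^{-J}$. ∎

### A.2 Proof of the Negative Results

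Set
$$H=\max\{\epsilon,(K(1)/\sigma)^{1/2}\},\qquad J=\lceil3\log_2(1/\epsilon)\rceil.$$
By (1.1) and monotonicity of $K$, we have $H\to0$. Take a subsequence $n_m$, with corresponding values $\epsilon_{(m)},H_m,J_m$, and put $z_m=\log(1/H_m)e_1$. Thin the subsequence so that the balls $z_m+B$ are disjoint and $H_m\le2^{-m}$. Define the probability density
$$\rho(x)=c\,e^{-|x|}\prod_mg_{J_m}(x-z_m).$$
It is Hölder continuous and locally Lipschitz.

**The continuum has a spectral gap.** Let $f$ be Lipschitz with compact support. Let $a_m$ be the optimal constant in Lemma A.1(b) on $z_m+B$. Fix a Lipschitz cutoff $\xi$ that is $0$ on $\frac12B$ and $1$ near $\partial B$. Define $f'$ by replacing $f$ on each $z_m+B$ with $a_m+\xi(\cdot-z_m)(f-a_m)$. The weight $e^{-2|x|}$ varies by a bounded factor on each ball, so
$$\int e^{-2|x|}\big(|\nabla f'|^2+|f-f'|^2\big)\le CE(f).$$
This weight is log-concave and so satisfies a Poincaré inequality [Bob99]. Since $\rho\le Ce^{-|x|}$, we get $\inf_aM(f-a)\le CE(f)$. Thus $\lambda_2>0$.

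**The graph does not.** Let $n=n_m$, and let $u$ be the indicator of $z_m+Q$. We bound edges of length at most $1$ by Lemma A.1(c), and longer edges by $K\le K(1)$:
$$\mathbb E\,E_n(u)\le CH^2\big(o(1)+2^{-J}/\sigma\big)+CH\,K(1)/\sigma=o(H^2).$$
Since $nH\to\infty$, the room contains at least $cnH$ samples. Divide it into $O(\epsilon^{-d})$ small cubes, within each of which $K_{ij}\ge c\epsilon^{-d}$. Cauchy–Schwarz applied to the sample counts of these cubes gives $M_n(u)\ge cH^2$. The same argument on a fixed ball outside the rooms gives $M_n(1-u)\ge c$. By Markov's inequality,
$$\lambda_{2,n}\le E_n(u)\Big(\frac1{M_n(u)}+\frac1{M_n(1-u)}\Big)\to0\quad\text{in probability}.$$

**Regularity.** For $\theta>\frac12$,
$$\int|\nabla\rho^\theta|^2\le C+C\sum_mH_m^{2\theta}\int|\nabla g_{J_m}^\theta|^2.\tag{A.1}$$
By Lemma A.1(a), this is finite for every $\theta>1$. This proves Theorem 1.8.

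Now let $\eta$ have finite variance and violate condition 3. Finite variance and monotonicity give $\eta(s)=O(s^{-d-2})$. So there are $\delta\in(0,1)$ and arbitrarily large $s$ with $\eta(s)\le s^{-d-2-2\delta}$. For such an $s$, the first $n$ with $\epsilon_n\le1/s$ has $\epsilon_n\ge c/s$, by admissibility. For this $n$ we have $K(1)/\sigma\le C\epsilon^{2\delta}$, and so $H\le C\epsilon^\delta$.

Choose the subsequence $n_m$ among these indices. The $m$-th term of (A.1) is then at most
$$C\epsilon_{(m)}^{\,2\theta\delta-6(1-\theta)}\log^{15}(1/\epsilon_{(m)}).$$
Since $\epsilon_{(m)}\le2^{-m}$, these terms are summable when $\theta<1$ is close enough to $1$. So $\rho$ is regular, and condition 1 fails. ∎

## B Sweep Cuts Follow from Consistency

We prove Theorem 1.10 using Theorem 1.6, Lemma C.1, and the piecewise constant extension $\tilde u$ of Appendix D.1. It suffices to argue along subsequences on which the countably many limits we use hold almost surely. These include $N_n(u-f)\to0$ and $M(\tilde u-f)\to0$ from Appendix D.2. Define
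$$V_n(v)=\frac1{2\sigma'n^2}\sum_{i,j}K_{ij}|v_i-v_j|.$$

**The total variation converges.** For $\varphi\in C_c^\infty$, the proof of Lemma C.1 with first powers in place of squares gives $V_n(\varphi)\to\int\rho^2|\nabla\varphi|$. Since $\sigma'\asymp\sqrt\sigma$ and $M_n(1)=O(1)$, Cauchy–Schwarz gives $V_n(v)\le C\sqrt{E_n(v)}$. By the eigenvector equation and Lemma D.1,
$$E_n(u-\varphi)=\lambda_{2,n}-2\lambda_{2,n}M_n(u,\varphi)+E_n(\varphi)\to E(f-\varphi).$$
The limit can be made arbitrarily small, so $V_n(u)\to\int\rho^2|\nabla f|$. By the coarea formula, this says
$$\int_{\mathbb R}V_n(1_{\{u\ge t\}})\,dt\to\int_{\mathbb R}\operatorname{Per}(S_t)\,dt<\infty.\tag{B.1}$$

**Volumes converge.** Let $s_n\to s$ and $v=1_{\{u\ge s_n\}}$. Since $\{f=s\}$ has probability zero, $v$ and $1_{S_s}$ disagree on $o(n)$ samples, and $\tilde v\to1_{S_s}$ in $L^1_{\rm loc}(\{\rho>0\})$. Bernstein's inequality and uniform continuity of $\rho$ give $\max_i|\frac1n\sum_jK_{ij}-\rho_i|\to0$. So $M_n(v)\to M(1_{S_s})$, and likewise for the complement.

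**Perimeters are lower semicontinuous.** We use [GS16, Theorem 4.1]. Let $D$ be a bounded Lipschitz domain on which $\rho$ is continuous and bounded between positive constants. Let $\eta'$ be a positive multiple of a kernel of finite variance. If $v_\epsilon\to v_0$ in $L^1(D)$, that theorem gives
$$\liminf_{\epsilon\to0}\frac1{\epsilon^{d+1}}\iint_{D\times D}\eta'\Big(\frac{|x-y|}\epsilon\Big)|v_\epsilon(x)-v_\epsilon(y)|\rho(x)\rho(y)\ge\int\eta'(|h|)|h_1|\,dh\int_D\rho^2|Dv_0|.$$
Our cells have diameter $o(\epsilon)$ and satisfy (D.1). So for fixed small $\delta>0$, the quantity $V_n(v)$ dominates, up to its normalization and a factor $1-o(1)$, the double integral for $\tilde v$ with $\eta'=\eta(\cdot+\delta)$. Let $\delta\to0$, and exhaust $\{\rho>0\}$ by finite disjoint unions of such domains. This yields
$$\liminf V_n(1_{\{u\ge s_n\}})\ge\operatorname{Per}(S_s).\tag{B.2}$$

**Conclusion.** Take any further subsequence along which $t_n\to t^*$. By (B.1), (B.2) and Fatou's lemma, $\liminf V_n(1_{\{u\ge s\}})=\operatorname{Per}(S_s)$ for almost every $s$. For such $s\in I$,
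$$\Phi(S_{t^*})\le\liminf\Phi_n(\{u\ge t_n\})\le\liminf\Phi_n(\{u\ge s\})=\Phi(S_s).$$
So $t^*\in I^*$, and $\{u\ge t_n\}$ disagrees with $S_{t^*}$ on $o(n)$ samples. ∎

## C Proof of the Upper Bound on Eigenvalues

**Lemma C.1.** *Let $\rho$ be regular, let $\epsilon\to0$ and $n\epsilon^d\to\infty$, and assume (1.1). For $f\in C_c^\infty$, we have $E_n(f)\to E(f)$ and $M_n(f)\to M(f)$ in probability. Consequently, $\lambda_{k,n}\le\lambda_k+o(1)$ for each $k$.*

*Proof.* The function $h\mapsto\int(f(x+h)-f(x))^2\rho(x)\rho(x+h)\,dx$ is bounded. As $h\to0$, it equals $\int(h\cdot\nabla f)^2\rho^2+o(|h|^2)$. By (1.1), the matrix $\frac1{2\sigma}\int_{|h|\le t}hh^{\mathsf T}K$ tends to the identity for every $t\in(0,1]$, and the range $|h|>t$ is negligible. Hence $\mathbb E\,E_n(f)\to E(f)$.

Similarly $\mathbb E\,M_n(f)\to M(f)$, since $K$ is an approximate identity and the diagonal terms total $O(1/(n\epsilon^d))$.

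The off-diagonal parts of both sums are U-statistics with a symmetric summand $\Psi\ge0$. We have $\int\Psi(x,y)\rho(y)\,dy\le C$. We also have $\Psi\le C\epsilon^{-d}$, because $\sigma\ge c\epsilon^2$ and $s^2\eta(s)$ is bounded. So the variances are $O(n^{-1}+n^{-2}\epsilon^{-d})$, which tends to $0$.

For the last claim, apply these limits and polarization to a nearly optimal $k$-dimensional subspace of $C_c^\infty$. ∎

## D Proof of the Lower Bound and of Consistency

We prove Theorem 1.7 and the implication $3\Rightarrow2$ of Theorem 1.6 together. If every $\lambda_k$ is $0$, Lemma C.1 already gives consistency. Otherwise Lemma 2.1 gives $\rho\le Ce^{-c|x|}$, which we assume from now on. In particular, $\max_i|X_i|\le C\log n$.

### D.1 Notation

Keep $\kappa$, $w$ and $\|\cdot\|_n$ from Section 2, and set
$$\tau_1=\kappa^4,\qquad T=\tau_1^{-3d/\alpha},\qquad\tau=T^{-2/(1-\theta)},\qquad r=\tau^{2/\alpha},\qquad U=\{\rho\ge\tau\}.$$
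By (2.1), these four numbers are all $\epsilon^{o(1)}$. Also $\tau=o(\tau_1)$, and $U$ is compact.

Let $\ell=\kappa\epsilon$ in the finite variance case, and $\ell=\epsilon/\tau$ for the Student kernel. In both cases $\ell=o(r)$ and $n\ell^d\tau/\log n\to\infty$.

**Cells.** Tile $\mathbb R^d$ by cubes of diameter $\ell$. Let $G$ be the union of the cubes within distance $r$ of $U$. By Hölder continuity, $\rho\ge\tau/2$ on $G$, and $\rho(y)/\rho(x)=1+O(\tau)$ whenever $x\in G$ and $|x-y|\le r$.

Each cube of $G$ has expected sample count at least $cn\ell^d\tau\gg\log n$, so there are at most $n$ such cubes. By the Chernoff bound, all their counts are within a factor $1+o(1)$ of their means. Split each cube into cells of equal volume, one for each of its samples. Then, uniformly in $i$,
$$|\text{cell of }X_i|=\frac{1+o(1)}{n\rho_i}.\tag{D.1}$$
Let $\tilde u$ equal $u_i$ on the cell of $X_i$, and $0$ outside $G$. By (2.2) and (D.1),
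$$M(\tilde u)=N_n(u)+o(1)\|u\|_n^2,\qquad\int_{\{\rho\le2\tau_1\}}\rho^2\tilde u^2=o(1)\|u\|_n^2.\tag{D.2}$$

All $o(1)$ terms are uniform in $u$. For $\mathbb R^k$-valued functions, our quadratic forms are summed over coordinates.

### D.2 Two Lemmas Imply Consistency

**Lemma D.1 (Mass).** *For all $u$, we have $|M_n(u)-N_n(u)|\le o(1)\|u\|_n^2$.*

**Lemma D.2 (Transfer).** *Let $\mathbf u$ be $\mathbb R^k$-valued with $\|\mathbf u\|_n=O(1)$. There is a compactly supported $\mathbf F\in H^1(\mathbb R^d;\mathbb R^k)$ with*
$$E(\mathbf F)\le E_n(\mathbf u)+o(1),\qquad M(\mathbf F-\tilde{\mathbf u})=o(1).$$

*Proof of consistency.* Let $\mathbf u=(u^1,\dots,u^k)$. Lemmas C.1 and D.1 give $\|\mathbf u\|_n=O(1)$, so Lemma D.2 applies. The coordinates $F^1,\dots,F^k$ lie in the form domain, since $\rho$ is bounded. By Lemma D.1, (D.2) and polarization, they are $M$-orthonormal up to $o(1)$.

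The $j$-th eigenvalue of $E$ on their span is at least $\lambda_j$. Taking the trace gives
$$\sum_{j\le k}\lambda_j\le E(\mathbf F)+o(1)\le\sum_{j\le k}\lambda_{j,n}+o(1).$$
Together with Lemma C.1, this proves $\lambda_{j,n}\to\lambda_j$ for all $j$.

Now suppose $\lambda_k<\lambda_{k+1}$, and let $f_1,\dots,f_k$ be orthonormal eigenfunctions for $\lambda_1,\dots,\lambda_k$. Put $c_j=\sum_{l\le k}M(F^l,f_j)^2\le1+o(1)$. We have $E\ge\lambda_{k+1}M$ on the orthogonal complement of the $f_j$, so
$$E(\mathbf F)\ge\sum_{j\le k}\lambda_j+\sum_{j\le k}(\lambda_{k+1}-\lambda_j)(1-c_j)-o(1).$$
Hence every $c_j\to1$. That is, the span of $\tilde u^1,\dots,\tilde u^k$ converges in $L^2(\rho^2)$ to the span of $f_1,\dots,f_k$.

If $\lambda_j<\lambda_\infty$, apply this at both ends of the block of eigenvalues equal to $\lambda_j$. We get $M(\tilde u^j-f)=o(1)$ for some normalized eigenfunction $f$ with eigenvalue $\lambda_j$, which may depend on $n$.

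It remains to return to the sample. For fixed $\varphi\in C_c(\{\rho>0\})$, (2.2) and (D.1) give $N_n(u^j-\varphi)=M(\tilde u^j-\varphi)+o(1)$. The law of large numbers gives $N_n(f-\varphi)=M(f-\varphi)+o(1)$, uniformly over the unit sphere of the finite-dimensional eigenspace. Finitely many such $\varphi$ approximate that sphere to any given accuracy. Therefore $N_n(u^j-f)\to0$. ∎

### D.3 Proof of the Mass Lemma

The degree of a low-density vertex may be far larger than its density suggests. So we first move the mass of each edge toward its denser endpoint. Let
$$a_{ij}=\frac{2\rho_i}{\rho_i+\rho_j},\qquad D_i=\frac1n\sum_jK_{ij}a_{ij},\qquad M'(u)=\frac1n\sum_iD_iu_i^2.$$
The array $a_{ij}-1$ is antisymmetric and bounded by $1$ in absolute value. Hence
$$|M'(u)-M_n(u)|\le\frac1{2n^2}\sum_{i,j}K_{ij}|u_i^2-u_j^2|\le\sqrt{2\sigma E_n(u)M_n(u)}.\tag{D.3}$$

Given $X_i=x$, the terms $K_{ij}a_{ij}$ with $j\ne i$ are independent and lie in $[0,C\epsilon^{-d}]$. Their mean is
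$$D(x)=\rho(x)\int K(h)\frac{2\rho(x+h)}{\rho(x)+\rho(x+h)}\,dh\le2\rho(x).$$
On $U$ we have $D=(1+o(1))\rho$, because $r/\epsilon\to\infty$. Off $U$ we have $|D-\rho|\le\rho=o(w)$, by Lemma 2.2.

Put $\zeta=\log n/(n\epsilon^d)$. Bernstein's inequality and a union bound give
$$|D_i-D(X_i)|\le C\sqrt{\rho_i\zeta}+C\zeta\qquad\text{for all }i.$$
Now $\min_iw(X_i)\ge c\kappa(\log n)^{-q}$. In the finite variance case this is $n^{-o(1)}$, while $\zeta\le n^{-c}$. For the Student kernel it is at least $c(\log n)^{-d-3}$, while $\zeta=o((\log n)^{-d-3})$. In both cases $\zeta=o(w(X_i))$ uniformly in $i$, and so
$$|D_i-\rho_i|\le o(1)(\rho_i+w(X_i)).$$
Lemma 2.2 now gives $|M'(u)-N_n(u)|\le o(1)\|u\|_n^2$. Combining this with (D.3) and $\sigma\to0$ proves the lemma. ∎

### D.4 Proof of the Transfer Lemma

**Smoothing.** Let
$$K^-(h)=K(|h|+2\ell)\,1_{\{|h|\le r\}},\qquad\sigma^-=\frac1{2d}\int|h|^2K^-(h)\,dh.$$
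We claim that $\sigma^-\sim\sigma$. For finite variance, this follows from dominated convergence after rescaling by $\epsilon$. For the Student kernel, $K^-\sim K$ uniformly on $\ell/\kappa\le|h|\le r$. That range carries almost all of $\sigma$, since $\log(r\kappa/\ell)\sim\log(1/\epsilon)$.

If $x$ and $x+h$ lie in the cells of $X_i$ and $X_j$, then $K_{ij}\ge K^-(h)$. So (D.1) gives, for any $v\in\mathbb R^n$,
$$\frac1{2\sigma^-}\int_U\rho(x)^2\int K^-(h)|\tilde v(x+h)-\tilde v(x)|^2\,dh\,dx\le(1+o(1))E_n(v).\tag{D.4}$$

Following [BIK14], define
$$\psi(h)=\frac1{2\sigma^-}\int_{|h|}^\infty sK^-(s)\,ds,\qquad v^*=\psi*\tilde v.$$
Then $\nabla\psi=-hK^-/(2\sigma^-)$, and integration by parts gives $\int\psi=1$. Monotonicity of $K^-$ gives $0\le\psi\le r^2K^-/(4\sigma^-)$. The function $v^*$ is Lipschitz, and for each unit vector $e$,
$$e\cdot\nabla v^*(x)=\frac1{2\sigma^-}\int(e\cdot h)K^-(h)\big(\tilde v(x+h)-\tilde v(x)\big)\,dh.$$
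Since $\int(e\cdot h)^2K^-=2\sigma^-$, Cauchy–Schwarz and (D.4) give the first bound below. Jensen's inequality and (D.4) give the second:
$$\int_U\rho^2|\nabla v^*|^2\le(1+o(1))E_n(v),\qquad\int_U\rho^2|v^*-\tilde v|^2\le r^2E_n(v).\tag{D.5}$$

**Truncation.** Let $\mathbf v_i$ be the projection of $\mathbf u_i$ onto the ball of radius $T$ in $\mathbb R^k$. Then $E_n(\mathbf v)\le E_n(\mathbf u)$ and $|\mathbf v_i|\le|\mathbf u_i|$. We claim that
$$M(\tilde{\mathbf u}-\tilde{\mathbf v})=o(1).\tag{D.6}$$

By Hölder continuity, there is a cutoff $\chi_1$ with values in $[0,1]$ that equals $1$ on $\{\rho\ge2\tau_1\}$, vanishes on $\{\rho\le\tau_1\}$, and has $|\nabla\chi_1|\le C\tau_1^{-1/\alpha}$. By (D.2) and (D.5), the function $\mathbf g=\chi_1\mathbf u^*$ satisfies $\|\mathbf g\|_{H^1(\mathbb R^d)}\le C\tau_1^{-2/\alpha}$. The Sobolev embedding into $L^{2+4/d}$, together with $2+4/d\le4$, gives
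$$\int_{\{|\mathbf g|>T\}}|\mathbf g|^2\le T^{-4/d}\int|\mathbf g|^{2+4/d}\le C\tau_1^{12/\alpha}\,\tau_1^{-8/\alpha}=o(1).$$
On $\{\rho\ge2\tau_1\}$ we have
$$|\tilde{\mathbf u}-\tilde{\mathbf v}|=(|\tilde{\mathbf u}|-T)_+\le|\tilde{\mathbf u}-\mathbf u^*|+|\mathbf g|\,1_{\{|\mathbf g|>T\}},$$
and both terms are $o(1)$ in $L^2(\rho^2)$ on this set. On its complement, use $|\tilde{\mathbf u}-\tilde{\mathbf v}|\le|\tilde{\mathbf u}|$ and (D.2). This proves (D.6).

**Cutoff.** Let $\chi=\min(1,(\rho/\tau-1)_+)$ and $\mathbf F=\chi\mathbf v^*$. The cutoff $\chi$ is supported in $U$ and is a Lipschitz function of $\rho^\theta$. So $\mathbf F$ lies in $H^1$ and has compact support, and
$$\rho|\nabla\chi|\le C\tau^{1-\theta}|\nabla\rho^\theta|.$$
Since $|\mathbf v^*|\le T$ and $T\tau^{1-\theta}=1/T\to0$, (D.5) gives
$$\sqrt{E(\mathbf F)}\le(1+o(1))\sqrt{E_n(\mathbf v)}+CT\tau^{1-\theta}\|\nabla\rho^\theta\|_{L^2}\le\sqrt{E_n(\mathbf u)}+o(1).$$
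Finally,
$$\mathbf F-\tilde{\mathbf u}=\chi(\mathbf v^*-\tilde{\mathbf v})-(1-\chi)\tilde{\mathbf v}+(\tilde{\mathbf v}-\tilde{\mathbf u}).$$
The three terms are $o(1)$ in $L^2(\rho^2)$ by (D.5), (D.2) and (D.6) respectively. This proves Lemma D.2, and completes the proofs of Theorems 1.6 and 1.7. ∎
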